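# A short proof of the uniform rate of kNN regressors for functional variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kudraszow and Vieu (2013) obtained a uniform almost complete rate for kNN kernel regression with i.i.d. covariates in a semi-metric space, under small ball, Hölder, moment and entropy conditions. We give a short self-contained proof whose only probabilistic tool is Bernstein's inequality. Two conditions used tacitly in the original proof are made explicit: the small ball factor stays away from zero, and the Hölder condition extends to covariate values near the target set. Examples show that the statement is false without them.

*Keywords:* Functional data analysis; kNN regression; Uniform consistency; Bracketing

## 1. Introduction

A kNN regressor averages the responses observed in a ball whose radius is chosen to capture $k$ covariates. The method adapts to the local concentration of the data, but its weights depend on the whole sample. Since Collomb (1980), a standard response to this difficulty has been to enclose the estimate between two ratios built on deterministic radii, and then to invoke a theorem on kernel regression.

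For functional covariates (Ferraty and Vieu, 2006), pointwise rates are due to Burba et al. (2009) and Lian (2011), and the uniform rate to Kudraszow and Vieu (2013, Theorem 2). The proof of the latter has four parts:

- the uniform theorem of Ferraty et al. (2010), adapted to location-dependent bandwidths;
- a uniform version of Collomb's lemma;
- Chernoff bounds locating the random radius between two asymptotically equivalent deterministic ones;
- an expansion of kernel moments following Ezzahrioui and Ould-Saïd (2008).

We know of no simpler published proof in this generality. In $\mathbb R^q$, with equal weights on the neighbours, direct arguments are given by Jiang (2019), Portier (2021) and Bettinger et al. (2026). They rest on combinatorial bounds for the class of balls, which are not among the hypotheses here. Bouka (2026) uses a net and thin shells to obtain uniform consistency in probability, without a rate, for equal weights and dependent Hilbert-valued data.

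The aim of this note is to prove the theorem of Kudraszow and Vieu without any of the four parts above. The hypotheses are theirs, with two tacit conditions spelled out (see Section 3.3). Every small ball lies between two members of a finite family, so Bernstein's inequality controls sums over all small balls at once. A nonincreasing kernel is a mixture of indicators of balls, so kernel sums obey the same bound. Because this bound holds for all small radii simultaneously, the random radius can be substituted into it, and needs to be located only up to a constant factor.

Each of these devices is classical. The first is the bracketing argument of Blum (1955) and DeHardt (1971). Reducing a kernel to indicators goes back at least to Nadaraya (1965). It is combined with monotonicity and discretization on the real line by Härdle et al. (1988), and used for expectations in the functional setting by Ferraty et al. (2007). Handling a random radius by uniformity in the radius is the approach of Einmahl and Mason (2005) and, for kNN, of Portier (2021). Our contribution is the observation that the small ball hypotheses of Kudraszow and Vieu already supply brackets of the right size.

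## 2. The kNN functional regressor

### 2.1. Notation

Let $(\mathcal F,d)$ be a semi-metric space: $d$ is symmetric and satisfies the triangle inequality, but may vanish at distinct points. The pairs $(\mathbf X_i,Y_i)$, $1\le i\le n$, are independent copies of $(\mathbf X,Y)\in\mathcal F\times\mathbb R$. We write $B(\chi,r)=\{x:d(\chi,x)\le r\}$, which is empty for $r<0$, and
$$
\varphi_\chi(r)=P(\mathbf X\in B(\chi,r)),\qquad J(\chi,r)=\sum_{i=1}^n 1_{B(\chi,r)}(\mathbf X_i).
$$
Fix a set $S\subset\mathcal F$. Put $\varepsilon=\varepsilon_n=(\log n)/n$, let $N_n$ be the least number of open balls of radius $\varepsilon$ that cover $S$, and let $\psi_n=\log N_n$ be the corresponding Kolmogorov entropy.

The notation $T_n=O_{\rm a.co.}(u_n)$ means that $\sum_nP(|T_n|>Cu_n)<\infty$ for some $C$. If a supremum is not measurable, $P$ is outer probability.

### 2.2. The model and the estimate

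Given a Borel function $L$, set $Z=L(Y)$ and $Z_i=L(Y_i)$. The target is $m(\chi)=E[Z\mid \mathbf X=\chi]$, and its kNN estimate is
$$
\widehat m_k(\chi)=\frac{\sum_{i=1}^nK\big(d(\chi,\mathbf X_i)/H(\chi)\big)Z_i}{\sum_{i=1}^nK\big(d(\chi,\mathbf X_i)/H(\chi)\big)},
\qquad H(\chi)=\min\{r\ge0:J(\chi,r)\ge k\}.
\tag{2.1}
$$
Kudraszow and Vieu define $H(\chi)$ through $J(\chi,r)=k$. The two definitions agree whenever theirs applies, and (2.1) also covers ties.

## 3. Rates of uniform consistency

### 3.1. The hypotheses

The numbering follows the original paper. The letters $C,C'$ stand for positive constants whose values may change, and $b>0$, $r_0>0$ are fixed.

**(H1)** There are functions $\phi$ and $f$, with $\inf_Sf>0$, such that
$$
\sup_{\chi\in S}\left|\frac{\varphi_\chi(t)}{\phi(t)}-f(\chi)\right|=O(t^b)\qquad\text{as }t\downarrow0 .
$$

**(H2)** The operator $m$ is bounded on $S$. For each $\chi\in S$ and $P_{\mathbf X}$-almost every $x\in B(\chi,r_0)$, we have $|m(x)-m(\chi)|\le C\,d(\chi,x)^b$.

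**(H3)** There is $M\ge1$ such that, for the same $x$ and all integers $l\ge1$, we have $E(|Z|^l\mid\mathbf X=x)\le l!\,M^l$.

**(H4)** The kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing and has support $[0,1]$.

**(H5)** Near $0$, the function $\phi$ is continuous and increasing (as the use of $\phi^{-1}$ presupposes), with $\phi(0)=0$ and $\phi'(t)<C$ for $t>0$. For some $\alpha\ge0$ and all $s\in(0,1]$, we have $\phi(st)/\phi(t)\to s^\alpha$ as $t\downarrow0$.

**(H6)** $\sum_n\exp\{(1-\omega)\psi_n\}<\infty$ for some $\omega>1$.

### 3.2. Main result

**Theorem 1.** *Assume (H1)–(H6), and let $k=k_n>0$ satisfy $k/n\to0$ and $\psi_n/k\to0$. Put*
$$
u_n=\phi^{-1}\Big(\frac kn\Big)^b+\sqrt{\frac{\psi_n}{k}} .
$$
*There is a constant $C$, not depending on the sequence $(k_n)$, such that for $n$ large enough*
$$
P\Big(\sup_{\chi\in S}|\widehat m_k(\chi)-m(\chi)|>Cu_n\Big)\le 6n^{-3}.
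$$
*In particular, $\sup_{\chi\in S}|\widehat m_k(\chi)-m(\chi)|=O_{\rm a.co.}(u_n)$.*

### 3.3. Comments on the result

*On the hypotheses that are relaxed.* The rate is that of Kudraszow and Vieu. Their requirement $(\log n)^2/k<\psi_n<k/\log n$ implies ours. Their moment condition, $E(|Z|^l\mid\mathbf X=x)<C$ for all $l\ge2$, implies (H3). We do not need their continuity assumptions on $\varphi_\chi$ and on the moment bounds, their Lipschitz condition on $K$, or their condition on $K'$.

*On the hypotheses that are made explicit.* As printed, the original hypotheses ask only that $f$ be positive, and impose the Hölder inequality only between points of $S$. The original proof uses more. Its claim that the auxiliary bandwidths are uniformly of order $\phi^{-1}(k/n)$ forces $\inf_Sf>0$. Its bias bound compares $m(\chi)$ with values of $m$ at nearby covariates, which may lie outside $S$.

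Neither condition can be omitted, and the constant in the original moment condition cannot be allowed to depend arbitrarily on $l$. To see this, take
$$
\mathcal F=\mathbb R,\quad S=(0,1/2],\quad K=1_{[0,1]},\quad Z=Y,\quad \phi(t)=2t,\quad b=1,
$$
so that $\psi_n\sim\log n$. In each example below, all the other printed hypotheses hold.

(a) *The factor $f$ is positive but $\inf_S f=0$.* Let $\mathbf X$ have density $|x|$ on $[-1,1]$, so that $f(\chi)=\chi$. Let $Y=|\mathbf X|$, $k=\lfloor n^{3/4}\rfloor$ and $\rho=(k/4n)^{1/2}$. With probability tending to one, at most $k/2$ covariates lie in $[-\rho,\rho]$, and then $\widehat m_k\ge\rho/2$ on $S$. Letting $\chi\downarrow0$ shows that the uniform error is at least $\rho/2\asymp n^{-1/8}$, whereas $u_n\asymp n^{-1/4}$.

(b) *The operator $m$ is Hölder on $S$ only.* Let $\mathbf X$ be uniform on $[-1,1]$, $Y=1_{\{\mathbf X\le0\}}$ and $k=\lfloor n^{3/4}\rfloor$. Then $m=0$ on $S$. For small $\chi>0$, however, $\widehat m_k(\chi)=\widehat m_k(0)$, and this tends to $1/2$ in probability by symmetry.

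(c) *The moments are merely finite.* Let $\mathbf X$ be as in (b), let $Y$ be standard lognormal and independent of $\mathbf X$, and let $k=\lfloor(\log n)^3\rfloor$. With probability tending to one, some $\mathbf X_i\in S$ has $Y_i\ge e^{\sqrt{\log n}}$. Then $\widehat m_k(\mathbf X_i)\ge e^{\sqrt{\log n}}/k\to\infty$, while $m$ is constant.

## 4. Proofs

Write $h=\phi^{-1}(k/n)$, so that $h\to0$, $n\phi(h)=k$ and $u_n\to0$. All statements below are for $n$ large enough. The constants do not depend on $n$, $\chi$ or $(k_n)$.

### 4.1. A general lemma

We begin with three deterministic consequences of the hypotheses.

First, the terms of the series in (H6) are nonincreasing for $n\ge3$, hence are $O(1/n)$. Also, (H5) gives $\phi(t)\le Ct$ near $0$, hence $k/n\le Ch$. Therefore
$$
\log n\le C\psi_n\le C\sqrt{k\psi_n}\le Cku_n,\qquad \varepsilon/h\le C(\log n)/k\to0 .
\tag{4.1}
$$

Second, $f$ is bounded on $S$, by (H1) at one fixed small $t$. The limit in (H5) extends to $s>1$ by taking reciprocals. So, for each fixed $s>0$,
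$$
\frac nk\,\varphi_\chi(sh)\longrightarrow f(\chi)s^\alpha\qquad\text{uniformly in }\chi\in S .
\tag{4.2}
$$
Here $\alpha>0$. Otherwise $\phi(2^{-j}t)\ge(2/3)^j\phi(t)$ for a small $t>0$ and all $j$, contradicting $\phi(2^{-j}t)\le C2^{-j}t$.

Third, thin shells have little mass. Fix $A\ge1$, and set $\phi=0$ on the negative half-line. For $\chi\in S$ and $0\le r\le Ah$, we have $r+3\varepsilon\le2Ah$. Hence (H1), the bound on $\phi'$ and (4.1) give
$$
\begin{aligned}
n\{\varphi_\chi(r+3\varepsilon)-\varphi_\chi(r-3\varepsilon)\}
&\le nf(\chi)\{\phi(r+3\varepsilon)-\phi(r-3\varepsilon)\}+Cn\phi(2Ah)h^b\\
&\le C(\log n+kh^b)\le Cku_n .
\end{aligned}
\tag{4.3}
$$

The only outside result needed is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $V_1,\dots,V_n$ are independent copies of $V$, and $nE|V|^l\le\frac{l!}2vM^{l-2}$ for all integers $l\ge2$, then for every $y>0$
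$$
P\Big(\Big|\sum_{i=1}^nV_i-nEV\Big|>\sqrt{2vy}+My\Big)\le2e^{-y}.
\tag{4.4}
$$

Let $W$ be one of the three nonnegative variables $1$, $Z^+=\max(Z,0)$ and $Z^-=\max(-Z,0)$, with sample copies $W_i$. Define
$$
\Delta_W(g)=\sum_{i=1}^nW_i\,g(\mathbf X_i)-nE[W g(\mathbf X)].
$$

**Lemma 2.** *Fix $A\ge1$. Under the assumptions of Theorem 1, there is an event $E_n$ with $P(E_n^c)\le6n^{-3}$ on which*
$$
|\Delta_W(g)|\le Cku_n
$$
*simultaneously for the three choices of $W$ and for all functions $g=G(d(\chi,\cdot))$, where $\chi\in S$ and $G:[0,\infty)\to[0,1]$ is nonincreasing and vanishes on $(Ah,\infty)$.*

**Proof.** (a) *A finite family of balls.* Fix the centres of $N_n$ open $\varepsilon$-balls covering $S$. Given $\chi\in S$ and $0\le r\le Ah$, choose a centre $c$ with $d(\chi,c)<\varepsilon$, and put
$$
j=\lfloor r/\varepsilon\rfloor,\qquad Q^-=B(c,(j-1)\varepsilon),\qquad Q^+=B(c,(j+2)\varepsilon).
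$$
If $B$ is the open or the closed ball with centre $\chi$ and radius $r$, the triangle inequality gives
$$
B(\chi,r-3\varepsilon)\subset Q^-\subset B\subset Q^+\subset B(\chi,r+3\varepsilon).
\tag{4.5}
$$
As $\chi$ and $r$ vary, the balls $Q^\pm$ form a deterministic family $\mathcal Q$ with at most $(Ah/\varepsilon+4)N_n\le ne^{\psi_n}$ members.

Each $Q\in\mathcal Q$ is contained in some $B(\chi,2Ah)$ with $\chi\in S$. By (H3) and (4.2), the variable $V=W1_Q(\mathbf X)$ therefore satisfies $nE|V|^l\le Ck\,l!\,M^l$. Apply (4.4) with $v=2CM^2k$ and $y=\psi_n+4\log n$, noting that $y\le C\psi_n$ by (4.1). Outside an event of probability at most $3\cdot ne^{\psi_n}\cdot2e^{-y}=6n^{-3}$, we obtain
$$
\max_{W}\max_{Q\in\mathcal Q}|\Delta_W(1_Q)|\le C\big(\sqrt{k\psi_n}+\psi_n\big)\le Cku_n .
$$
Let $E_n$ be the event on which this bound holds. The rest of the proof takes place on $E_n$.

(b) *All balls.* Since $W\ge0$, the inclusions (4.5) give
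$$
\Delta_W(1_{Q^-})-\delta\le\Delta_W(1_B)\le\Delta_W(1_{Q^+})+\delta,
\qquad \delta=nE[W1_{Q^+\setminus Q^-}(\mathbf X)].
$$
By (H3) with $l=1$, (4.5) and (4.3), we have $\delta\le Cku_n$. Hence $|\Delta_W(1_B)|\le Cku_n$.

(c) *Mixtures of balls.* For $0<s<1$, the set $\{g>s\}$ is an open or closed ball, possibly empty, with centre $\chi$ and radius at most $Ah$. As $g=\int_0^11_{\{g>s\}}\,ds$, Fubini's theorem and (b) give
$$
|\Delta_W(g)|\le\int_0^1|\Delta_W(1_{\{g>s\}})|\,ds\le Cku_n .\qquad\square
$$

### 4.2. Proof of Theorem 1

We may assume that $K(0)=1$. Since $\alpha>0$, we can choose $0<a<1<A$ with
$$
a^\alpha\sup_Sf<1<A^\alpha\inf_Sf .
$$
We work on the event $E_n$ of Lemma 2 for this $A$.

(a) *The radius and the denominator.* By Lemma 2 with $W=1$ and (4.2),
$$
J(\chi,sh)/k=f(\chi)s^\alpha+o(1)\qquad\text{for }s\in\{a/2,\,a,\,A\},
$$
where the error is bounded by a deterministic null sequence independent of $\chi$. Thus $J(\chi,ah)<k\le J(\chi,Ah)$, that is,
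$$
ah<H(\chi)\le Ah\qquad\text{for all }\chi\in S.
$$
For any $r\in[ah,Ah]$, put $g=K(d(\chi,\cdot)/r)$. By (H4), $K(1/2)>0$ and
$$
\sum_{i=1}^ng(\mathbf X_i)\ge K(1/2)\,J(\chi,ah/2)\ge C'k .
\tag{4.6}
$$

(b) *The numerator.* For the same $g$,
$$
\sum_{i=1}^ng(\mathbf X_i)\{Z_i-m(\chi)\}
=\Delta_{Z^+}(g)-\Delta_{Z^-}(g)-m(\chi)\Delta_1(g)+nE\big[g(\mathbf X)\{m(\mathbf X)-m(\chi)\}\big].
$$
Each of the first three terms is at most $Cku_n$ in absolute value, by Lemma 2 and the boundedness of $m$ on $S$. By (H2) and (4.2), the last is at most $C(Ah)^b\,n\varphi_\chi(Ah)\le Ckh^b$ in absolute value. Hence
$$
\Big|\sum_{i=1}^ng(\mathbf X_i)\{Z_i-m(\chi)\}\Big|\le Cku_n .
\tag{4.7}
$$

On $E_n$, the bounds (4.6) and (4.7) hold for all $\chi\in S$ and all $r\in[ah,Ah]$ together. We may therefore take $r=H(\chi)$. Dividing (4.7) by (4.6) gives $|\widehat m_k(\chi)-m(\chi)|\le Cu_n$ for every $\chi\in S$. $\square$

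## 5. Extensions

The same argument allows the number of neighbours to be chosen from the data. Results uniform in $k$ are known under other entropy conditions (Kara et al., 2017; Bouzebda and Nezzal, 2022). Here such a result costs only a union bound.

**Corollary 3.** *Assume (H1)–(H6). Let $1\le k_n^-\le k_n^+$ be integers with $\psi_n/k_n^-\to0$ and $k_n^+/n\to0$. Then*
$$
\max_{k_n^-\le k\le k_n^+}\ \sup_{\chi\in S}\ \frac{|\widehat m_k(\chi)-m(\chi)|}{\phi^{-1}(k/n)^b+\sqrt{\psi_n/k}}=O_{\rm a.co.}(1).
$$

**Proof.** Take the constant $C$ of Theorem 1. For each $n$, let $k_n$ be a value in the range that maximizes the probability that the supremum exceeds $C$. Theorem 1 applied to this sequence bounds that probability by $6n^{-3}$ for large $n$. The range contains at most $n$ values, and $\sum_n 6n^{-2}<\infty$. $\square$

Finally, (4.6) and (4.7) use nothing about the radius beyond $ah\le r\le Ah$, and they hold for any fixed $0<a<1<A$. Let $h\to0$ be a bandwidth sequence with $\psi_n/(n\phi(h))\to0$, and put $k=n\phi(h)$. Under (H1)–(H6), the kernel estimate with any bandwidths $h(\chi)\in[ah,Ah]$, random or not, then has uniform error
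$$
O_{\rm a.co.}\Big(h^b+\sqrt{\psi_n/(n\phi(h))}\Big).
$$
So the kernel result from which the original proof starts (Kudraszow and Vieu, 2013, Theorem 1) follows from the same lemma.
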